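\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ph}{\widehat P}
\newcommand{\Kh}{\widehat{\mathcal K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}

\title{Safe Across the Whole Frontier: One Constraint versus Two\\ in Constrained Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu et al.\ proved that a primal policy gradient method finds one approximately safe, approximately Pareto optimal policy in a tabular constrained multi-objective MDP. We learn the entire safe Pareto frontier with a smaller sample bound, and we determine the optimal cost up to logarithmic factors. Consider a generative model with $S$ states, $A$ actions, effective horizon $H$, $m$ objectives, $p$ constraints and Slater margin $\zeta$, and let $\kappa=\min\{S,m,H^2/\eps^2\}$. Covering the frontier to accuracy $\eps$ by policies with zero constraint violation takes
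\[
\widetilde\Theta\Big(\frac{SAH^3}{\eps^2}\Big(\frac{H^2}{\zeta^2}+\kappa\Big)\Big)\ \text{ samples if }p=1,\qquad
\widetilde\Theta\Big(\frac{SAH^3}{\eps^2}\cdot\frac{H^2}{\zeta^2}\,(\kappa+\log p)\Big)\ \text{ if }2\le p\le 2^S.
\]
Thus the costs of exact safety and of frontier coverage add under one constraint and multiply under two. The lower bounds hold for adaptive learners when $m$ and $H$ are at least logarithmic in the size of the MDP and $\eps/H$ is below a constant. We also give matching bounds without a Slater condition, when a small violation is allowed.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) agents in robotics, driving and finance usually serve several objectives while keeping certain costs below fixed limits. Gu et al.\ \cite{gu} address this problem with CR-MOPO, which alternates conflict-averse natural policy gradient steps with steps that repair violated constraints. Their main theorem bounds a Pareto gap and the constraint violation of one output policy by $O(m\sqrt{SA}\,H^2/\sqrt T)$ after $T$ iterations, where $H=1/(1-\gamma)$. The theorem does not specify which trade-off is reached, and the output may be slightly unsafe. A designer would prefer to see all safe trade-offs, select one, and know that the corresponding policy is safe. This leads to the question:
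\begin{center}
\textbf{How much data does it take to make every trade-off available and safe?}
\end{center}

Two costs are involved. Safety requires evaluating the constraints much more precisely than the objectives. Coverage requires one data set to be valid for a large family of policies. A union bound multiplies the two costs. We show that this product is unavoidable with two constraints and avoidable with one.

Our method has three stages. (1) An empirical model proposes target value vectors that cover the frontier. (2) Multiplicative weights turns each target into a policy, with all targets sharing the same simulated scenarios. (3) If there is a single constraint, each policy is rectified by a randomized switch to a fallback policy.

The contributions are the following. (1) We give an upper bound for learning the whole safe frontier, with separate tolerances for objectives and constraints, that adapts to the size of the frontier and yields zero violation under a Slater condition. (2) We show that one constraint can be enforced along the whole frontier, to arbitrary precision, for an additive cost that depends on the number of objectives only logarithmically. (3) We prove matching lower bounds, which show in particular that no such result holds for two constraints.

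\section{Related Work}\label{sec:related}

\textbf{Safe Reinforcement Learning.}
The switching rule of CR-MOPO comes from CRPO \cite{xu}. With a generative model, one objective and one constraint, Vaswani et al.\ \cite{vaswani} showed that a single near-optimal policy costs $\widetilde\Theta(SAH^3/\eps^2)$ samples if violation $\eps$ is allowed, and $\widetilde\Theta(SAH^5/(\eps^2\zeta^2))$ if none is. For $p$ constraints, Buckley et al.\ \cite{buckley} obtained these upper bounds with extra factors $p$ and $p^3$, and raised the question of logarithmic dependence on $p$. Miryoosefi and Jin \cite{miryoosefi} reduce episodic constrained RL to reward-free RL, with an extra factor equal to the smaller of $S$ and the return dimension.

\textbf{Multi-Objective Reinforcement Learning (MORL).}
Preference-free exploration was studied for linear preferences in \cite{wu}, for Tchebycheff preferences in \cite{qiu}, and for finite reward lists in \cite{chen}. Approximate Pareto sets were studied by Papadimitriou and Yannakakis \cite{py}, and Wegel et al.\ \cite{wegel} use Pareto covering numbers as a statistical complexity measure in a different learning problem.

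Two works are closest to ours. Li et al.\ \cite{li} traverse the safe frontier of an episodic MDP at rate $\widetilde O(1/\sqrt T)$ and also keep exploration safe, which we do not attempt. Wang \cite{wang} proved that serving all \emph{linear} preferences \emph{without constraints} costs $\widetilde\Theta(SAH^3\min\{S,\log(em)\}/\eps^2)$ samples. Parts (a) and (b) of our Lemma~\ref{lem:plan} are essentially Wang's upper bound and are not new. A policy that is optimal for a weighted sum need not satisfy any constraint, so that result is only our starting point. Our hard instances use rare exits, as in \cite{azar,wang}. The address code, the pre-exit occupancy identity and the exponential family of tests in Variant II also have counterparts in \cite{wang}. To our knowledge, neither the minimax cost of the safe frontier nor the separation between one and two constraints has appeared in the literature.

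\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Multi-Objective RL (MORL)}
The MDP has $S$ states, $A\ge2$ actions, a set $\mathcal X$ of state--action pairs, an initial distribution $\rho$ and a discount factor $\gamma\in[1/2,1)$. The rewards $r_1,\dots,r_m:\mathcal X\to[0,1]$ and $\rho$ are known. The kernel $P$ is unknown, and one \emph{sample} is a draw from $P(\cdot\mid x)$ at a pair $x$ chosen by the learner.

Policies may be randomized and history dependent. A \emph{mixture} draws one policy at time zero and follows it. The occupancy measure $\mu^\pi(x)=\sum_{t\ge0}\gamma^t\Pr(x_t=x)$ has total mass $H$. We write $f_i(\pi)=\ip{\mu^\pi}{r_i}$ and $\F=(f_1,\dots,f_m)$. The set of occupancy measures is the convex hull of those of the deterministic stationary policies, and each of its points is attained by a stationary policy \cite{altman}. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

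\subsection{Constrained Multi-Objective RL (CMORL)}
There are also $p\ge1$ known costs $r_{m+1},\dots,r_d:\mathcal X\to[0,1]$, where $d=m+p$, with limits $c_i$. Let
\[
\Pi_\tau=\{\pi: f_i(\pi)\le c_i+\tau\text{ for all }i>m\}.
\]
The safe set $\Pi_0$ is assumed to be nonempty. The instance has \emph{margin} $\zeta$ if $\Pi_{-\zeta}\neq\emptyset$.

\begin{definition}[Safe Pareto set]
A set $\mathcal P\subseteq\Pi_\beta$ is an \emph{$(\eps,\beta)$-safe Pareto set} if for every $\pi\in\Pi_0$ there is $\pi'\in\mathcal P$ with $\F(\pi')\ge\F(\pi)-\eps$.
\end{definition}

To measure the size of the frontier, let $K_\tau(\eps)$ be the least cardinality of a set $\mathcal Q\subseteq\Pi_\tau$ such that every $\pi\in\Pi_\tau$ has some $\pi'\in\mathcal Q$ with $\F(\pi')\ge\F(\pi)-\eps$. This number is $1$ when the objectives do not conflict. The learner does not know it.

It is convenient to treat costs as rewards. Put $g_i=r_i$ for $i\le m$ and $g_i=1-r_i$ for $i>m$. Let $G_i(\pi)=\ip{\mu^\pi}{g_i}$ and $\G=(G_1,\dots,G_d)$, so that constraint $i$ reads $G_i\ge H-c_i$. Let $\mathcal K$ be the polytope of all vectors $\G(\pi)$. For $\lambda$ in the simplex $\Delta_d$, let $g_\lambda=\sum_i\lambda_ig_i$ and $h(\lambda)=\max_{y\in\mathcal K}\lambda^\top y$.

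\section{Constraint-Rectified Frontier Policy Optimization (CR-FPO)}\label{sec:alg}

Fix $0<\beta\le\eps\le H$ and $\delta\in(0,1)$, and set
\[
\alpha=\frac{\beta}{16},\qquad
\bar\eps=\begin{cases}\eps,&p=1,\\ \beta,&p\ge2,\end{cases}\qquad
\eta=\frac{\bar\eps}{64H}.
\]
Algorithm~\ref{alg} lists the three stages, which are described below.

\begin{algorithm}[ht]
\caption{CR-FPO}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $N_1$ samples at every pair, with $N_1$ as in \eqref{eq:N1}, and form the empirical kernel $\Ph$.
\STATE Select the cover $\mathcal Y$ and the targets $\mathcal T$.
\STATE Draw $T=\lceil2\eta^{-2}\log(8d|\mathcal T|/\delta)\rceil$ independent scenarios.
\FOR{$y\in\mathcal T$}
\STATE Set $\omega_{1,i}=1$ for $i=1,\dots,d$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_t=\widehat\pi_{\lambda_t}$, where $\lambda_t\in\Delta_d$ and $\lambda_{t,i}\propto\omega_{t,i}/b_i$.
\STATE Run $\pi_t$ on scenario $t$ and compute $X_t$ by \eqref{eq:X}, or by \eqref{eq:Xd} for coordinate $d$ if $p=1$.
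\STATE Set $\omega_{t+1,i}=\omega_{t,i}(1+\eta X_{t,i})$ for all $i$.
\ENDFOR
\STATE Form $\pi_y$ from $\pi_1,\dots,\pi_T$ as in Section~\ref{sec:improve} ($p\ge2$) or Section~\ref{sec:rect} ($p=1$).
\ENDFOR
\STATE \textbf{Outputs}: for each $y\in\mathcal Y$, the policy $\pi_y$ and the label $z_y=(y_1,\dots,y_m)-2\alpha-\eps/4$.
\end{algorithmic}
\end{algorithm}

\subsection{Frontier and Policy Evaluation}\label{sec:eval}

\paragraph{Planning.}
Let $\Kh$ and $\widehat h$ be the analogues of $\mathcal K$ and $h$ under $\Ph$. Let $\mathcal N_j$ be the set of averages of $\lceil4^j\log(4SA)/2\rceil$ members of $\{g_1,\dots,g_d\}$, with repetition allowed. Sampling the members from $\lambda$ and applying Hoeffding's inequality shows that $g_\lambda$ is within $2^{-j}$ of $\mathcal N_j$ in supremum norm. Put $J=\lceil\log_2(3H/\alpha)\rceil$. The policy $\widehat\pi_\lambda$ is a deterministic stationary optimal policy under $\Ph$ for the point of $\mathcal N_J$ nearest to $g_\lambda$. Ties are broken by a fixed rule. This is the planner of \cite{wang}.

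\paragraph{Targets.}
Let $Y_k=\{y\in\Kh: y_i\ge H-c_i-k\alpha\text{ for all }i>m\}$. Choose a smallest set $\mathcal Y\subseteq Y_3$ such that
\begin{equation}\label{eq:cover}
\text{every }y'\in Y_1\text{ has some }y\in\mathcal Y\text{ with }y_i\ge y_i'-\eps/4-2\alpha\text{ for all }i\le m.
\end{equation}
If $\mathcal Y$ is empty, stop. If $|\mathcal Y|\le A^S$, let $\mathcal T=\mathcal Y$. Otherwise let $\mathcal T$ be the set of vertices of $\Kh$, of which there are at most $A^S$. In the second case each $y\in\mathcal Y$ is a convex combination of targets, and $\pi_y$ is the corresponding mixture of their policies.

\paragraph{Scenarios.}
A scenario consists of a length $n$ with $\Pr(n=l)=(1-\gamma)\gamma^l$ for $l\ge0$, a state $s_0\sim\rho$, and $n$ tables. Each table holds one fresh sample for every pair. A deterministic policy is run by reading its $l$th transition from the $l$th table, which produces pairs $x_0,\dots,x_n$. For a fixed policy $\pi$ and any function $g$ on $\mathcal X$,
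\begin{equation}\label{eq:unbiased}
H\,\EE[g(x_n)]=\EE\Big[\sum_{l=0}^n g(x_l)\Big]=\ip{\mu^\pi}{g}.
\end{equation}
Reusing scenarios across policies is the idea of PEGASUS \cite{pegasus}.

\subsection{Policy Improvement for Multi-Objectives}\label{sec:improve}
For a target $y$, the scale and the observed shortfall of coordinate $i$ in round $t$ are
\begin{equation}\label{eq:X}
b_i=H,\qquad X_{t,i}=\frac{y_i-2\alpha}{H}-g_i(x_n)\in[-2,1].
\end{equation}
Coordinates that fall behind receive more weight in the next planning call. This is the game-playing approach of \cite{syed}, with the Prod update of \cite{prod}. For $p\ge2$, the policy $\pi_y$ is the uniform mixture of $\pi_1,\dots,\pi_T$.

\subsection{Constraint Rectification}\label{sec:rect}
Let $p=1$. There are now only enough scenarios to resolve values to accuracy $\eps$, while the constraint must be met to accuracy $\beta$. Let $W$ be the optimal value function for $g_d$ under $\Ph$, and define
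\[
\gap(s,a)=W(s)-g_d(s,a)-\gamma\Ph W(s,a)\ge0 .
\]
The \emph{fallback policy} plays an action of zero gap in every state. For coordinate $d$ we replace \eqref{eq:X} by
\begin{equation}\label{eq:Xd}
b_d=W(\rho)-y_d+3\alpha,\qquad X_{t,d}=\frac1{b_d}\sum_{l=0}^n\gap(x_l)-1 ,
\end{equation}
where $W(\rho)=\sum_s\rho(s)W(s)$. Since $y\in\Kh$, we have $b_d\ge3\alpha>0$.

The \emph{guarded version} of a policy draws an exponential variable $Z$ with mean $b_d/(2\eta)$. It follows the policy until the next action would raise the undiscounted sum of gaps above $Z$, and from then on it follows the fallback policy. The output $\pi_y$ is the fallback policy with probability $3\eta$. Otherwise it is the guarded version of $\pi_t$ for a uniformly random $t$.

The gap function expresses the constraint as a budget on a nonnegative cost. A relative excess of order $\eta$ can be removed by mixing in the fallback policy, so only relative accuracy is needed. Rare trajectories with a large cost prevent us from estimating the mean to this accuracy. The guard cuts off those trajectories and loses only $O(\eta H)$ in each objective. Switching to a backup policy according to a cost advantage appears in \cite{wagener}. The one-sided concentration argument we use is related to implicit exploration \cite{neu} and logarithmic smoothing \cite{sakhi}.

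\subsection{Comparison with CR-MOPO}
The theorem of \cite{gu} requires on the order of $m^2SAH^4/\eps^2$ iterations for gap and violation $\eps$, if its assumed bounds on the weights are treated as constants. With its unbiased estimator, each iteration uses a rollout from every pair, which gives $m^2S^2A^2H^5/\eps^2$ transitions for one policy. CR-FPO needs no assumption on its weights and covers the whole frontier with a smaller bound; see Table~\ref{tab}. It is a different, model-based algorithm. It needs access to every pair, as that estimator does, and we do not treat the sampling model of the temporal-difference variant in \cite{gu}. Our bounds concern samples only: the output can be exponentially large in $m$, and we do not claim that $\mathcal Y$ can be found efficiently.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Result & Output & Violation $\eps$ & Zero violation\\
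\midrule
Gu et al.\ \cite{gu} & one policy & $m^2SAH^2$ & --\\
Vaswani et al.\ \cite{vaswani}, $m=p=1$ & one policy & $1$ & $H^2/\zeta^2$\\
Buckley et al.\ \cite{buckley}, $m=1$ & one policy & $p$ & $p^3H^2/\zeta^2$\\
This paper, $p=1$ & whole frontier & $\kappa$ & $\kappa+H^2/\zeta^2$\\
This paper, $p\ge2$ & whole frontier & $\kappa+\log p$ & $(\kappa+\log p)H^2/\zeta^2$\\
\bottomrule
\end{tabular}
\caption{Sample bounds in units of $SAH^3/\eps^2$, up to logarithmic factors.}\label{tab}
\end{table}

\section{Theoretical Analysis}\label{sec:theory}

Write $\kappa=\min\{S,m,H^2/\eps^2\}$. The letters $c$ and $C$ denote positive absolute constants. A tilde hides powers of logarithms of $S$, $A$, $H$, $m$, $1/\delta$ and the inverse tolerances, but no function of $p$. The proofs are in Appendix~\ref{sec:proof}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\beta\le\eps\le H$, $L=\log(16SAH^2/\beta)$ and $K=\max_{0\le\tau\le\beta}K_\tau(\eps/4)$. With probability at least $1-\delta$, Algorithm~\ref{alg} has the following properties.
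\begin{enumerate}
\item Every $y\in\mathcal Y$ satisfies $\pi_y\in\Pi_\beta$ and $\F(\pi_y)\ge z_y$. Every $\pi\in\Pi_0$ has some $y\in\mathcal Y$ with $z_y\ge\F(\pi)-\eps$. In particular, the output is an $(\eps,\beta)$-safe Pareto set.
\item If $z_y$ is not dominated by another label, then
\[
\max_{\pi^*\in\Pi_0}\ \min_{\lambda\in\Delta_m}\lambda^\top\big(\F(\pi^*)-\F(\pi_y)\big)\le\eps .
\]
\item The number of samples is at most
\[
C\,SAH^3\left(\frac{L^3\log d+L^2\log(1/\delta)}{\beta^2}+\frac{\min\{\log K,\,S\log A\}}{\bar\eps^{\,2}}\right).
\]
\end{enumerate}
Moreover, $\min\{\log K,S\log A\}=\widetilde O(\kappa)$ for every instance.
\end{theorem}

Item 2 is the criterion of \cite{gu}, here for all safe comparators at once. The labels also let a user choose a trade-off afterwards. If a utility $U$ is monotone and $1$-Lipschitz in supremum norm, then maximizing $U(z_y)$ selects a policy whose utility is at least the best safe utility minus $\eps$.

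\begin{corollary}[Zero violation]\label{cor:zero}
Suppose the instance has a known margin $\zeta\in(0,H]$. Run Algorithm~\ref{alg} with accuracy $\eps/2$, tolerance $\beta=\eps\zeta/(16H)$ and limits $c_i-\beta$. With probability at least $1-\delta$, the output is an $(\eps,0)$-safe Pareto set for the original limits, and the sample bound of Theorem~\ref{thm:upper} holds with $K$ replaced by $K_0(\eps/16)$.
\end{corollary}

The lower bound covers both settings: take $\zeta=0$ for Theorem~\ref{thm:upper} and $\beta=0$ for Corollary~\ref{cor:zero}. The learner may sample adaptively, may output any number of history-dependent policies, and need not provide labels.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$, $m\ge40\log(SA)$ and $0<\eps\le2^{-20}H$. Let $0\le\beta\le\eps$ and $0\le\zeta\le H/4$, with $\bar\beta:=\beta+\eps\zeta/H>0$. Suppose a learner returns an $(\eps,\beta)$-safe Pareto set with probability at least $3/4$ on every instance with margin $\zeta$. Then on some such instance its expected number of samples is at least
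\[
c\,SAH^3\Big(\frac1{\bar\beta^2}+\frac{\kappa}{\eps^2}\Big)\quad\text{if }p=1,\qquad\quad
c\,SAH^3\,\frac{\kappa+\min\{S,\log p\}}{\bar\beta^2}\quad\text{if }p\ge2 .
\]
\end{theorem}

In this parameter range, and for $p\le2^S$, the upper and lower bounds agree up to logarithmic factors. With one constraint and $\kappa\le H^2/\zeta^2$, the entire exactly safe frontier therefore has the same rate as a single exactly safe policy \cite{vaswani}. A second constraint raises the cost by a factor $\widetilde\Theta(\min\{\kappa,H^2/\zeta^2\})$.

\section{Conclusion}
We strengthened the guarantee for constrained multi-objective RL from one approximately safe policy to a safe cover of the whole Pareto frontier, at a nearly minimax optimal sample cost. With one constraint, the fallback policy provides a direction in which any estimation error can be repaired. Two constraints can bound the same quantity from both sides, and then that quantity must be learned precisely along the whole frontier. The optimal dependence on $p$ when there are fewer than logarithmically many objectives is not settled here, nor is the corresponding problem with safe online exploration.

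\appendix
\section{Proof}\label{sec:proof}

We first analyze the empirical model. The upper bounds follow in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

A function $V$ on states is also viewed as a function on pairs. We write $\|V\|$ for its supremum norm, $PV(x)$ and $\Var(V)(x)$ for its mean and variance under $P(\cdot\mid x)$, and $V(\rho)$ for its mean under $\rho$. By telescoping, every policy satisfies
\begin{equation}\label{eq:flow}
\ip{\mu^\pi}{V-\gamma PV}=V(\rho).
\end{equation}

\begin{lemma}[Total variance]\label{lem:var}
If $\|V\|\le M$ and $u=V-\gamma PV$, then every policy satisfies
$\ip{\mu^\pi}{\Var(V)}\le4M\big(M+2\ip{\mu^\pi}{u_+}\big)$.
\end{lemma}
\begin{proof}
We have
\[
\gamma\Var(V)\le\gamma P(V^2)-(\gamma PV)^2=\big(\gamma P(V^2)-V^2\big)+u\,(V+\gamma PV).
\]
By \eqref{eq:flow}, the first term has a nonpositive integral against $\mu^\pi$. The second is at most $2M|u|$, and $\ip{\mu^\pi}{|u|}=2\ip{\mu^\pi}{u_+}-V(\rho)\le2\ip{\mu^\pi}{u_+}+M$. Now use $\gamma\ge1/2$.
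\end{proof}

Let $w=2^{-J}H\in(\alpha/6,\alpha/3]$ and $\iota=w/(100H(J+1))$. Let $\mathcal U$ be the set of multiples of $\iota/H$ in $[0,H]$. Define
\begin{equation}\label{eq:N1}
\ell=2\log(4SA)\log d+\log\frac{4SA(J+1)|\mathcal U|^2}{\delta},\qquad
N_1=\Big\lceil\frac{24000\,(J+1)^2H^3\ell}{w^2}\Big\rceil .
\end{equation}
Then $N_1\le CH^3\beta^{-2}(L^3\log d+L^2\log(1/\delta))$. The next proof follows the chaining method of \cite{wang}, which builds on the leave-one-out argument of \cite{aky}. We include it because we need the value estimates as well as the policy guarantee.

\begin{lemma}[Empirical planning]\label{lem:plan}
With probability at least $1-\delta/2$, the following hold for all $\lambda\in\Delta_d$ and all policies $\pi$:
\begin{enumerate}
\item[(a)] $|\widehat h(\lambda)-h(\lambda)|\le\alpha$;
\item[(b)] $\lambda^\top\G(\widehat\pi_\lambda)\ge h(\lambda)-\alpha$;
\item[(c)] $|W(\rho)-G_d(\pi)-\ip{\mu^\pi}{\gap}|\le\alpha$.
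\end{enumerate}
\end{lemma}
\begin{proof}
Write $N=N_1$ and $\mathcal N_{-1}=\{0\}$. Let $W_g$ be the optimal value function for reward $g$ under $\Ph$, and put $\gap_g=W_g-g-\gamma\Ph W_g\ge0$. Recall that $\|W_g-W_{g'}\|\le H\|g-g'\|$.

\emph{Concentration.} Fix a pair $x$. For $u\in[0,H]$, let $W_{g,u}$ solve the empirical Bellman optimality equation with the action value at $x$ replaced by the constant $u$. This function is independent of the samples at $x$ and is $H$-Lipschitz in $u$. It equals $W_g$ when $u$ is the optimal empirical action value at $x$. Hence $W_g$ is within $\iota$ of $W_{g,u}$ for some $u\in\mathcal U$.

Let $0\le j\le J$ and $\Lambda=4^j\ell$, so that $\Lambda\le N$. For each $D=W_{g,u}-W_{g',u'}$ with $g\in\mathcal N_j$, $g'\in\mathcal N_{j-1}$ and $u,u'\in\mathcal U$, Bernstein's inequality gives
\[
|(\Ph-P)D(x)|\le\sqrt{2\Var(D)(x)\Lambda/N}+\tfrac43\|D\|\Lambda/N
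\]
except with probability $2e^{-\Lambda}$. Since $\log(|\mathcal N_j||\mathcal N_{j-1}|)\le2\cdot4^j\log(4SA)\log d$, these bounds hold for all $x$, $j$ and $D$ with probability at least $1-\delta/2$. Work on this event. If $\|g-g'\|\le3\cdot2^{-j}$, we approximate $D=W_g-W_{g'}$ to within $2\iota$ and obtain, at every pair,
\begin{equation}\label{eq:conc}
|(\Ph-P)D|\le2^j\sqrt{2\Var(D)\ell/N}+4H2^j\ell/N+10\iota .
\end{equation}

\emph{Chaining.} Fix $g\in\mathcal N_J$. Choose $g^j\in\mathcal N_j$ with $\|g-g^j\|\le2^{-j}$, where $g^{-1}=0$ and $g^J=g$. Put
\[
D_j=W_{g^j}-W_{g^{j-1}},\qquad E_j=W_g-W_{g^j},\qquad e=\sum_{j=0}^J|(\Ph-P)D_j|,\qquad w_j=2^{-j}H.
\]
For a policy $\pi$, let $B=\ip{\mu^\pi}{e}$, $\Gamma=\ip{\mu^\pi}{\gap_g}$ and $R=B+\Gamma$. Identity \eqref{eq:flow} gives
\begin{equation}\label{eq:sim}
|W_g(\rho)-\ip{\mu^\pi}{g}-\Gamma|\le B .
\end{equation}
We have $\|E_j\|\le w_j$ and
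\[
E_j-\gamma PE_j=g-g^j+\gap_g-\gap_{g^j}+\gamma(\Ph-P)E_j\le2^{-j}+\gap_g+e .
\]
Lemma~\ref{lem:var} therefore gives $\ip{\mu^\pi}{\Var(E_j)}\le4w_j(3w_j+2R)$. Since $D_j=E_{j-1}-E_j$,
\[
\ip{\mu^\pi}{\Var(D_j)}\le120w_j^2+48w_jR\le120w_j^2(1+R/w).
\]
Integrate \eqref{eq:conc} against $\mu^\pi$, apply the Cauchy--Schwarz inequality, and sum over $j$. By \eqref{eq:N1},
\begin{equation}\label{eq:self}
B\le(J+1)\left[\sqrt{\frac{240H^3\ell}{N}\Big(1+\frac Rw\Big)}+\frac{4H^3\ell}{wN}+10H\iota\right]
\le\frac w{10}\sqrt{1+\frac Rw}+\frac w5\le\frac{3w}{10}+\frac R{20}.
\end{equation}

\emph{Parts (a) and (b).} Let $v^*$ be the true optimal value for $g$ from $\rho$. For an empirically optimal policy $\widehat\pi$ we have $\Gamma=0$. Then \eqref{eq:self} gives $B\le w/2$, so $v^*\ge\ip{\mu^{\widehat\pi}}{g}\ge W_g(\rho)-w/2$. For a truly optimal policy, \eqref{eq:sim} gives $W_g(\rho)-v^*\ge\Gamma-B$. Either $\Gamma\ge B$, or $R\le2B$ and then $B\le w/3$. In both cases $W_g(\rho)\ge v^*-w/2$. Thus $|W_g(\rho)-v^*|\le w/2$ and $\widehat\pi$ is $w$-optimal for $g$. Replacing $g_\lambda$ by its nearest point in $\mathcal N_J$ changes every value by at most $w$. Since $3w\le\alpha$, (a) and (b) follow.

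\emph{Part (c).} Now let $B=\ip{\mu^\pi}{|(\Ph-P)W|}$ and $\Gamma=\ip{\mu^\pi}{\gap}$. Inequality \eqref{eq:sim} holds for $g=g_d$ with this $B$, so $\Gamma\le H+B$. Also $W-\gamma PW\le1+\gap+|(\Ph-P)W|$, and Lemma~\ref{lem:var} gives $\ip{\mu^\pi}{\Var(W)}\le20H^2(1+B/H)$. Since $g_d\in\mathcal N_0$, inequality \eqref{eq:conc} applies to $D=W$ with $j=0$. It yields
\[
B\le\frac w{10}\sqrt{1+\frac BH}+\frac w5\le\frac{3w}{10}+\frac B{10}.
\]
Hence $B\le\alpha$, and (c) follows from \eqref{eq:sim}.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}
Throughout this section we condition on a first batch of samples for which Lemma~\ref{lem:plan} holds. Let $\EE_t$ denote expectation given scenarios $1,\dots,t-1$.

\begin{lemma}[Weights]\label{lem:weights}
For each $y\in\mathcal T$, with probability at least $1-\delta/(4|\mathcal T|)$,
\begin{equation}\label{eq:weights}
\frac1T\sum_{t=1}^T\EE_t\Big[\frac{X_{t,i}}{1+\eta X_{t,i}}\Big]\le\eta\qquad\text{for all }i=1,\dots,d .
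\end{equation}
\end{lemma}
\begin{proof}
For every $i$,
\[
\EE_t[X_{t,i}]\le\frac{y_i-2\alpha-G_i(\pi_t)}{b_i}.
\]
For \eqref{eq:X} this is an equality, by \eqref{eq:unbiased}. For \eqref{eq:Xd} it follows from \eqref{eq:unbiased} and Lemma~\ref{lem:plan}(c). Since $y\in\Kh$, parts (a) and (b) give
$\lambda_t^\top\G(\pi_t)\ge\widehat h(\lambda_t)-2\alpha\ge\lambda_t^\top y-2\alpha$.
As $\lambda_{t,i}\propto\omega_{t,i}/b_i$, we conclude that $\sum_i\omega_{t,i}\EE_t[X_{t,i}]\le0$.

All factors $1+\eta X_{t,i}$ are at least $1/2$. Thus $\sum_i\omega_{t,i}$ is a positive supermartingale starting at $d$. Let $\delta'=\delta/(8|\mathcal T|)$. By Markov's inequality, $\max_i\omega_{T+1,i}\le d/\delta'$ except with probability $\delta'$.

Put $a_{t,i}=\EE_t[(1+\eta X_{t,i})^{-1}]$. For each $i$, the process $\omega_{t+1,i}^{-1}\prod_{t'\le t}a_{t',i}^{-1}$ is a positive martingale of mean one. Except with probability $\delta'$, all $d$ of these martingales end at or below $d/\delta'$. On both events,
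\[
\eta\sum_t\EE_t\Big[\frac{X_{t,i}}{1+\eta X_{t,i}}\Big]=\sum_t(1-a_{t,i})\le-\sum_t\log a_{t,i}\le2\log\frac d{\delta'}\le\eta^2T .\qedhere
\]
\end{proof}

This proof uses no upper bound on $X_{t,d}$, which is essential when $p=1$.

\begin{lemma}[Reaching a target]\label{lem:target}
If \eqref{eq:weights} holds, then
\begin{equation}\label{eq:target}
G_i(\pi_y)\ge y_i-2\alpha-\eps/4\quad(i\le m),\qquad G_i(\pi_y)\ge y_i-5\alpha\quad(i>m).
\end{equation}
\end{lemma}
\begin{proof}
For $X\in[-2,1]$ we have $X/(1+\eta X)=X-\eta X^2/(1+\eta X)\ge X-8\eta$. So every coordinate defined by \eqref{eq:X} satisfies
\begin{equation}\label{eq:avg}
\frac1T\sum_tG_i(\pi_t)\ge y_i-2\alpha-9\eta H .
\end{equation}
If $p\ge2$, then $9\eta H=9\beta/64\le\min\{3\alpha,\eps/4\}$, which proves \eqref{eq:target}.

Let $p=1$. Write $b=b_d$, let $C_t$ be the sum of gaps along the run of $\pi_t$ on scenario $t$, and put $U_t=C_t/b\ge0$. Since $X_{t,d}=U_t-1$,
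\[
\frac{X_{t,d}}{1+\eta X_{t,d}}\ge\frac{U_t}{1+\eta U_t}-\frac1{1-\eta},
\qquad\text{so}\qquad
\frac1T\sum_t\EE_t\Big[\frac{U_t}{1+\eta U_t}\Big]\le1+3\eta .
\]
Take the threshold $Z$ independent of the scenarios, and let $q_t=\EE_t[\mathbf 1\{C_t>Z\}]=\EE_t[1-e^{-2\eta U_t}]$. The inequality $1-e^{-2u}\le2u/(1+u)$ for $u\ge0$ gives
\begin{equation}\label{eq:q}
\bar q:=\frac1T\sum_tq_t\le2\eta(1+3\eta)\le4\eta .
\end{equation}

Let $\pi_t'$ be the guarded version of $\pi_t$, and run the two policies on the same scenario. If $C_t\le Z$, they end at the same pair. In every case, $\pi_t'$ accumulates a total gap of at most $\min\{C_t,Z\}$. By \eqref{eq:unbiased},
\[
G_i(\pi_t')\ge G_i(\pi_t)-Hq_t,\qquad
\ip{\mu^{\pi_t'}}{\gap}\le\EE_t\Big[\int_0^{C_t}e^{-2\eta z/b}\,dz\Big]=\frac{b\,q_t}{2\eta}.
\]
The fallback policy has zero gap and weight $3\eta$ in $\pi_y$. Hence \eqref{eq:q} gives
\[
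\ip{\mu^{\pi_y}}{\gap}\le(1-3\eta)(1+3\eta)\,b\le b,
\]
and Lemma~\ref{lem:plan}(c) yields $G_d(\pi_y)\ge W(\rho)-b-\alpha=y_d-4\alpha$. For $i\le m$, \eqref{eq:avg} and \eqref{eq:q} give
$G_i(\pi_y)\ge y_i-2\alpha-(9+4+3)\eta H=y_i-2\alpha-\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $y\in\mathcal K$, the minimax theorem and Lemma~\ref{lem:plan}(a) give
\[
\max_{y'\in\Kh}\min_i\,(y_i'-y_i)=\min_{\lambda\in\Delta_d}\big(\widehat h(\lambda)-\lambda^\top y\big)\ge-\alpha .
\]
The same holds with the two polytopes exchanged. Thus
\begin{equation}\label{eq:sandwich}
\text{each point $y$ of either polytope has a point $y'\ge y-\alpha$ in the other.}
\end{equation}

\emph{Item 1.} Except with probability $\delta/4$, \eqref{eq:target} holds for all $y\in\mathcal T$. By linearity it then holds for all $y\in\mathcal Y$. So $\F(\pi_y)\ge z_y$, and $\mathcal Y\subseteq Y_3$ implies $\pi_y\in\Pi_{8\alpha}\subseteq\Pi_\beta$. If $\pi\in\Pi_0$, then \eqref{eq:sandwich} gives $y'\in Y_1$ with $y'\ge\G(\pi)-\alpha$. The point $y$ supplied by \eqref{eq:cover} satisfies $z_y\ge\F(\pi)-5\alpha-\eps/2\ge\F(\pi)-\eps$.

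\emph{Item 2.} Otherwise some $\pi^*\in\Pi_0$ has $f_i(\pi^*)>f_i(\pi_y)+\eps$ for all $i\le m$. By item 1, some label then exceeds $z_y$ in every coordinate.

\emph{Item 3.} Let $\mathcal Q$ attain $K_{2\alpha}(\eps/4)$. By \eqref{eq:sandwich}, assign to each $\pi\in\mathcal Q$ a point $y(\pi)\in Y_3$ with $y(\pi)\ge\G(\pi)-\alpha$. For $y'\in Y_1$, \eqref{eq:sandwich} gives $\pi'\in\Pi_{2\alpha}$ with $\G(\pi')\ge y'-\alpha$, and some $\pi\in\mathcal Q$ has $\F(\pi)\ge\F(\pi')-\eps/4$. So the points $y(\pi)$ satisfy \eqref{eq:cover}. Hence $|\mathcal Y|\le K$ and $|\mathcal T|\le\min\{K,A^S\}$.

The scenarios have total length above $2HT$ only if $\lfloor2HT\rfloor+T$ independent trials with success probability $1/H$ produce fewer than $T$ successes. The expected number of successes is at least $2T$, so this has probability at most $e^{-T/4}\le\delta/4$. Otherwise the algorithm uses at most $SA(N_1+2HT)$ samples, which is the stated bound. Together with Lemma~\ref{lem:plan}, the failure probabilities sum to at most $\delta$.

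\emph{Size of $K$.} Partition $[0,H]^m$ into cells of side $\eps/4$, and take one policy of $\Pi_\tau$ from each cell that meets $\F(\Pi_\tau)$. This shows $K\le(1+4H/\eps)^m$. Next let $n=\lceil32H^2\eps^{-2}\log(4m)\rceil$. Sampling pairs from $\mu^\pi/H$ and applying Hoeffding's inequality shows that $\F(\pi)$ is within $\eps/8$ of $\frac Hn\sum_{l=1}^n(r_i(x_l))_{i\le m}$ for some tuple in $\mathcal X^n$. Taking one policy of $\Pi_\tau$ for each tuple that occurs gives $K\le(SA)^n$. These two bounds give $\min\{\log K,S\log A\}=\widetilde O(\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
All sets $\Pi_\tau$ here refer to the original limits. Mixing $\pi\in\Pi_0$ with a policy of $\Pi_{-\zeta}$, with weight $\beta/\zeta$ on the latter, gives a policy in $\Pi_{-\beta}$ and lowers each objective by at most $\eps/16$. By Theorem~\ref{thm:upper}, the output lies in $\Pi_0$ and covers $\Pi_{-\beta}$ to accuracy $\eps/2$. It therefore covers $\Pi_0$ to accuracy $\eps$. Applying the same mixing to a set that attains $K_0(\eps/16)$ shows that $K_\tau(\eps/8)\le K_0(\eps/16)$ for all $\tau\in[-\beta,0]$.
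\end{proof}

\subsection{Lower Bound}\label{sec:lower}
Put $\theta=\eps/H\le2^{-20}$ and $\xi=2^{12}\bar\beta/H\le2^{-7}$. An integer $1\le k\le S/4$ will be chosen below.

\paragraph{Transitions.}
The initial state is the root of a deterministic binary tree of depth $D=\lfloor\log_2(S/4)\rfloor$. Action $1$ moves left and all other actions move right. Note that $\gamma^D\ge1-D/H\ge1/2$. One leaf is an absorbing \emph{quit} state. Let $\mathcal X_0$ be the set of pairs at the other leaves, so that $M:=|\mathcal X_0|\ge SA/16$.

There are $2k$ absorbing \emph{terminal} states $(j,\sigma)\in[k]\times\{\pm1\}$. Any remaining states are unreachable. The unknown parameter is $v\in\{\pm1\}^{\mathcal X_0\times[k]}$. A pair $x\in\mathcal X_0$ stays at its leaf with probability $\gamma$ and moves to $(j,\sigma)$ with probability
\[
(1-\gamma)P^v_x(j,\sigma),\qquad P_x^v(j,\sigma)=\frac{1+\xi\sigma v_{x,j}}{2k}.
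\]
At a terminal state, action $1$ has sign $e=+1$ and all other actions have sign $e=-1$.

\paragraph{Rewards and costs.}
Let $n_0=\lceil8\log(SA)\rceil$. A Hamming ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}$ of $\{0,1\}^{n_0}$. So we can greedily assign codewords to the pairs in $\mathcal X_0$ with pairwise distance at least $n_0/4$. For each position and each bit value, an \emph{address objective} pays $1$ at the pairs in $\mathcal X_0$ whose codeword has that bit in that position, and $0$ elsewhere.

Every other objective or cost equals $(1+\psi)/2$ at the terminal states, for a function $\psi(j,\sigma,e)$ from the table below, and equals $1/2$ elsewhere. The only exception is that all costs equal $1/2-2\zeta/H$ at the quit state. All limits are $H/2$, so the policy that quits shows that the instance has margin $\zeta$. In the table, $\mathsf M$ is a $k\times k$ Hadamard matrix.
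\begin{center}
\begin{tabular}{lll}
\toprule
Variant & $\psi$ for objectives & $\psi$ for costs\\
\midrule
I & $\pm e\,\mathsf M_{ij}$ for $i\in[k]$ & $\pm e\sigma$\\
II & $e$ & $e\sigma\varphi_j$ for $\varphi\in\{\pm1\}^k$\\
III (used with $\zeta=H/4$) & $\pm e\,\mathsf M_{ij}$ for $i\in[k]$, and $e\sigma$ & $e\sigma$\\
IV & none & $\sigma$\\
\bottomrule
\end{tabular}
\end{center}
In I and III, $k$ is the largest power of two not exceeding $\min\{m/4,S/4,2^{-20}\theta^{-2}\}$, so $k\ge2^{-21}\kappa$. In II, $k=\lfloor\min\{\log_2p,S/4\}\rfloor$. In IV, $k=1$. Variants I and II are used for $p\ge2$, and III and IV for $p=1$. Since $2n_0+1\le m/2$, there are at most $m$ objectives and $p$ costs, and we add duplicates to reach these numbers.

\paragraph{Values of a policy.}
Fix any history-dependent policy, and let $q$ be its probability of reaching the quit state. Put
\[
H_1=\frac{\gamma^D}{1-\gamma^2}\ge\frac H4,\qquad H_2=\gamma H_1\ge\frac H8,\qquad \nu_x=\frac{\mu^\pi(x)}{H_1}\quad(x\in\mathcal X_0).
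\]
Then $q+\sum_x\nu_x=1$. The parameter $v$ enters the probability of a trajectory only through its single transition to a terminal state. Consequently $q$ and $\nu$ do not depend on $v$, and the occupancy of $(j,\sigma)$ is $H_2\sum_xP_x^v(j,\sigma)\nu_x$. Likewise, its occupancy weighted by the sign $e$ is $H_2\sum_xP_x^v(j,\sigma)a_x(j,\sigma)$, where $|a_x(j,\sigma)|\le\nu_x$ and $a_x$ does not depend on $v$. Explicitly, $a_x(j,\sigma)/\nu_x$ is the discounted average sign played at $(j,\sigma)$ after arrival from $x$.

Put $a^\pm_{x,j}=(a_x(j,+1)\pm a_x(j,-1))/2$ and
\[
s_j^v=\frac1k\sum_x\big(a^+_{x,j}+\xi v_{x,j}a^-_{x,j}\big),\qquad
t_j^v=\frac1k\sum_x\big(a^-_{x,j}+\xi v_{x,j}a^+_{x,j}\big).
\]
An objective with $\psi=e\varphi_j$ has value $H/2+(H_2/2)\varphi^\top s^v$. One with $\psi=e\sigma\varphi_j$ has value $H/2+(H_2/2)\varphi^\top t^v$. The value of a cost is given by the same formula, reduced by an amount in $[0,2\zeta q]$.

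\begin{lemma}[A safe Pareto set identifies the model]\label{lem:decode}
In each variant, if $\mathcal P$ is an $(\eps,\beta)$-safe Pareto set under both $v$ and $v'$, then $v_x$ and $v_x'$ differ in at most $k/8$ coordinates for every $x\in\mathcal X_0$.
\end{lemma}
\begin{proof}
Fix $x$. Let $\pi^\circ$ be a policy that goes to the leaf of $x$ and always plays $x$ there, and suppose that it is safe under $v$. Choose $\pi\in\mathcal P$ with $\F(\pi)\ge\F(\pi^\circ)-\eps$ under $v$. In what follows, $q$, $\nu$, $a$, $s$ and $t$ refer to $\pi$. For each position, the address objectives show that the pairs whose codeword agrees with that of $x$ in this position have total $\nu$-mass at least $1-4\theta$. Averaging over positions gives $q+\frac14\sum_{x'\ne x}\nu_{x'}\le4\theta$. Hence
\begin{equation}\label{eq:address}
q\le4\theta,\qquad\nu_x\ge1-16\theta .
\end{equation}

\emph{Variant IV.} Suppose that $v_x\ne v_x'$. By symmetry, we may assume $v_x=-1$ and $v'_x=1$. Then $\pi^\circ$ is safe under $v$. Under $v'$, the cost of $\pi$ exceeds $H/2$ by at least
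\[
\frac{H_2}2\,\xi\sum_{x'}\nu_{x'}v'_{x'}-2\zeta q\ \ge\ \frac{H\xi}{16}(1-32\theta)-8\zeta\theta\ \ge\ 128\bar\beta-8\bar\beta\ >\ \beta .
\]
This contradicts $\mathcal P\subseteq\Pi_\beta$ under $v'$.

\emph{Variants I--III.} Let $\Delta=(v'-v)/2$, and choose $u^*\in\{\pm1\}^k$ with $u_j^*\Delta_{x,j}=|\Delta_{x,j}|$ for all $j$. Take $(u,\varphi)=(u^*,\mathbf 1)$ in I and III, and $(u,\varphi)=(\mathbf 1,u^*)$ in II. At $(j,\sigma)$, let $\pi^\circ$ play a random sign with mean
\[
\frac{(1-\xi)u_j}{1+\xi\sigma v_{x,j}}\in[-1,1].
\]
Under $v$, the vectors $s$ and $t$ of this policy are $s^\circ=(1-\xi)u/k$ and $t^\circ=0$. So $\pi^\circ$ is safe under $v$, and \eqref{eq:address} applies.

We first show that the objectives force $\pi$ to play the pattern $u$:
\begin{equation}\label{eq:steer}
\frac1k\sum_j|a^+_{x,j}-u_j|\le\frac1{16}.
\end{equation}
By \eqref{eq:address}, $|ks_j^v-a^+_{x,j}|\le16\theta+\xi$. In I and III, the Hadamard objectives give $\|\mathsf M(s^v-s^\circ)\|_\infty\le2\eps/H_2\le16\theta$. Since $\mathsf M^\top\mathsf M=kI$, it follows that $\|s^v-s^\circ\|_2\le16\theta$ and $\|s^v-s^\circ\|_1\le16\theta\sqrt k\le2^{-6}$. The left side of \eqref{eq:steer} is then at most $2^{-6}+16\theta+2\xi\le1/16$. In II, the objective $e$ gives $\sum_js_j^v\ge1-\xi-16\theta$. As $a^+_{x,j}\le1=u_j$, the left side is at most $32\theta+2\xi\le1/16$.

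Next we use safety. The cost $e\sigma\varphi_j$ under $v'$, together with \eqref{eq:address}, gives
\[
\varphi^\top t^{v'}\le\frac{2(\beta+8\zeta\theta)}{H_2}\le\frac{128\bar\beta}{H}=\frac\xi{32}.
\]
In I and II, the opposite cost under $v$ gives $\varphi^\top t^v\ge-\xi/32$ in the same way. In III, the objective $e\sigma$ gives $\varphi^\top t^v\ge-16\theta\ge-\xi/32$, because $\bar\beta\ge\eps/4$ when $\zeta=H/4$. Since $t_j^{v'}-t_j^v=(2\xi/k)\sum_{x'}\Delta_{x',j}a^+_{x',j}$, subtraction yields
\[
\frac1k\sum_{x'}\sum_j\varphi_j\Delta_{x',j}a^+_{x',j}\le\frac1{32}.
\]
The terms with $x'\ne x$ total at most $16\theta$ in absolute value. By \eqref{eq:steer} and $\varphi_ju_j=u_j^*$, the term with $x'=x$ is at least $\frac1k\sum_j|\Delta_{x,j}|-\frac1{16}$. Therefore
\[
\frac1k\sum_j|\Delta_{x,j}|\le\frac1{32}+\frac1{16}+16\theta\le\frac18 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
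Fix a variant. Let $\bar n$ be the largest expected number of samples over all $v$, which we may assume is finite. From the learner's output, let $\widehat v$ be the first parameter under which that output is an $(\eps,\beta)$-safe Pareto set, or an arbitrary parameter if there is none. By Lemma~\ref{lem:decode}, the expected fraction of wrong coordinates in $\widehat v$ is at most $1/8+1/4=3/8$.

Let $\mathbb P_v$ be the law of the learner's transcript and output, and let $v^{xj}$ be $v$ with coordinate $(x,j)$ flipped. For uniformly random $v$, this coordinate is estimated wrongly with probability at least $(1-\EE_v\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{xj}}))/2$. So the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{xj}})$ over $v$, $x$ and $j$ is at least $1/4$.

The two models differ only at $x$, where one sample has relative entropy
\[
\frac{\xi}{Hk}\log\frac{1+\xi}{1-\xi}\le\frac{3\xi^2}{Hk}.
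\]
By the chain rule, $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^{xj}})$ is at most this quantity times the expected number of samples at $x$ under $v$. Its average over $v$, $x$ and $j$ is thus at most $3\xi^2\bar n/(HkM)$. Pinsker's and Jensen's inequalities give $1/16\le3\xi^2\bar n/(2HkM)$, so
\[
\bar n\ge\frac{HkM}{24\xi^2}\ge c\,\frac{SAH^3k}{\bar\beta^2}.
\]

For $p\ge2$, the larger of the bounds from Variants I and II proves the claim. For $p=1$, Variant IV gives $cSAH^3/\bar\beta^2$. The instances of Variant III have margin $H/4\ge\zeta$, so the learner must succeed on them too. For these instances the parameter $\bar\beta$ equals $\beta+\eps/4\le2\eps$, which gives $cSAH^3\kappa/\eps^2$. The larger of these two bounds proves the claim for $p=1$.
\end{proof}

\end{document}
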